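\documentclass[a4paper,reqno,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\Ex}{\mathop{\mathrm{I\!E}}\nolimits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\diag}{\mathop{\mathrm{diag}}\nolimits}
\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\Rqq}{\R^{q\times q}}
\newcommand{\PD}{\R_{{\rm sym},>0}^{q\times q}}

\begin{document}

\title{A Short Convergence Proof for Algorithms for\\
	$M$-Estimation of Multivariate Scatter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of D\"umbgen, Nordhausen and Schuhmacher that the fixed-point and partial Newton-Raphson algorithms for $M$-functionals of scatter converge from every starting point. The key observation is that the decrease of the target functional in one step bounds both the defect in the fixed-point equation and, in Tyler's scale-invariant case, the change of the log-determinant. Thus one argument covers both algorithms, and no local analysis near the limit is needed. Existence and uniqueness of the minimizer come out of the proof.
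\end{abstract}

\section{Introduction}
\label{sec:introduction}

$M$-estimators of scatter are a standard robust substitute for the sample covariance matrix. They are usually computed by a fixed-point iteration, whose convergence was studied by Tyler~\cite{Tyler} and Kent and Tyler~\cite{KT} for empirical distributions and by Dudley et al.~\cite{DSW} and D\"umbgen et al.~\cite{DPS} for general ones. D\"umbgen, Nordhausen and Schuhmacher~\cite{DNS} proposed a partial Newton-Raphson method which is often much faster. Their main theorem (Theorem~8 in the arXiv version) says that both methods converge to a minimizer of the target functional, whatever the starting point. A variant of the method for geodesically convex functions was developed by D\"umbgen and Tyler~\cite{DT}.

The proof in \cite{DNS} builds on the existence theory and the second order expansions of \cite{DPS}. For Tyler's functional, whose minimizers form a ray, it needs a further argument for each algorithm to show that the scale of the iterates converges. We prove the same theorem, under the same assumptions, from two explicit inequalities for a single step. Only calculus, linear algebra, Fatou's lemma and dominated convergence are taken for granted.

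Section~\ref{sec:functional} fixes the assumptions, and Section~\ref{sec:analysis} states the two facts about the target functional which we need. Section~\ref{sec:algorithms} contains the algorithms, the one-step inequalities and the theorem. In Section~\ref{sec:comparisons} we compare the argument with earlier ones and identify the borrowed ideas. The lemmas and the theorem are proved in Section~\ref{sec:proofs}.

\paragraph{Some Notation.}
We write $\PD$ for the set of symmetric, positive definite $q \times q$ matrices, $I_q$ for the identity matrix and $1_q$ for the vector $(1,\ldots,1)^\top$. Vectors carry the Euclidean norm and matrices the Frobenius norm. For $\Sigma \in \PD$, the largest eigenvalue is $\lambda_{\max}(\Sigma)$, and $\log \Sigma$ is the symmetric matrix logarithm. The sets $\{\Sigma : \|\log \Sigma\| \le C\}$ are compact subsets of $\PD$.

\section{The target functional}
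\label{sec:functional}

Let $X$ be a random vector with distribution $Q$ on $\R^q$. We want to minimize
\[
	L(\Sigma) \ := \ \Ex \bigl[ \rho(X^\top \Sigma^{-1} X) - \rho(X^\top X) \bigr]
		+ \log\det(\Sigma)
\]
over $\Sigma \in \PD$. With $\psi(s) := s\rho'(s)$ and $p := \lim_{s\to\infty} \psi(s)$, the two settings of \cite{DNS} read as follows.

\medskip\noindent
\textbf{Setting 0.} \ Here $\rho(s) = q \log s$, so $\psi \equiv p = q$. Further, $Q(\{0\}) = 0$, and $Q(\V) < \dim(\V)/q$ for all linear subspaces $\V$ with $1 \le \dim(\V) < q$.

\medskip\noindent
\textbf{Setting 1.} \ Here $\rho \in C^2([0,\infty))$ with $\rho' > 0 \ge \rho''$, $\psi' > 0$ and $q < p < \infty$. Further, $Q(\V) < (p - q + \dim(\V))/p$ for all linear subspaces $\V$ with $0 \le \dim(\V) < q$.

\medskip
In both settings no proper subspace has probability one, and the condition on subspaces may be written as
\begin{equation}
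\label{eq:subspaces}
	p \, Q(\R^q \setminus \V) \ > \ q - \dim(\V)
	\quad\text{for} \ \V \ne \R^q ,
\end{equation}
where $\V = \{0\}$ is exempt in Setting~0. Since $s\psi'(s) = \psi(s) + s^2\rho''(s) \ge 0$, we also have
\begin{equation}
\label{eq:bounds}
	0 \ \le \ - s^2 \rho''(s) \ \le \ s \rho'(s) \ \le \ p .
\end{equation}
In particular $|\rho(s) - \rho(s')| \le p \, |\log(s/s')|$ for $s,s' > 0$, whence
\begin{equation}
\label{eq:integrand}
	\bigl| \rho(X^\top \Sigma^{-1} X) - \rho(X^\top X) \bigr|
	\ \le \ p \, \|\log\Sigma\|
	\quad\text{almost surely} .
\end{equation}
So $L$ is finite and, by dominated convergence, continuous. In Setting~0, $L(t\Sigma) = L(\Sigma)$ for all $t > 0$.

\section{Analytical properties of $L$}
\label{sec:analysis}

The first fact is that $L$ keeps matrices from degenerating.

\begin{Lemma}
\label{lem:bounded}
Let $(\Gamma_n)_n$ be a sequence in $\PD$ with $\sup_n L(\Gamma_n) < \infty$. In Setting~0 suppose also that $\lambda_{\max}(\Gamma_n) = 1$ for all $n$. Then $\sup_n \|\log \Gamma_n\| < \infty$.
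\end{Lemma}

For a nonsingular matrix $B \in \Rqq$ put
\[
	Y \ := \ B^{-1}X , \qquad
	Z \ := \ (Y_j^2)_{j=1}^q , \qquad
	S \ := \ \|Y\|^2 \ = \ 1_q^\top Z ,
\]
and define the symmetric $q \times q$ matrices
\[
	\Psi(B) \ := \ \Ex \bigl[ \rho'(S) \, YY^\top \bigr] , \qquad
	H(B) \ := \ \Ex \bigl[ \rho'(S) \diag(Z) + \rho''(S) \, ZZ^\top \bigr] .
\]
Both integrands are bounded by \eqref{eq:bounds}, uniformly in $B$. Thus $\Psi(B)$ is continuous in $B$, and it is positive definite because no hyperplane has probability one. For orthogonal $U$ we have $\Psi(BU) = U^\top \Psi(B) U$, so the eigenvalues of $\Psi(B)$ depend only on $\Sigma = BB^\top$. We call $\Sigma$ a \emph{fixed point} if $\Psi(B) = I_q$.

The second fact makes the Newton step well-defined and identifies the limit.

\begin{Lemma}
\label{lem:unique}
{\rm (a)} The matrix $H(B)$ is positive semidefinite. Its kernel is $\R 1_q$ in Setting~0 and $\{0\}$ in Setting~1.

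\noindent
{\rm (b)} Any two fixed points are proportional in Setting~0 and equal in Setting~1.
\end{Lemma}

\section{Algorithms}
\label{sec:algorithms}

\subsection{Fixed-point and partial Newton-Raphson steps}

Each algorithm repeats a step $\Sigma \mapsto \Sigma'$. Given $\Sigma \in \PD$, choose $B$ such that
\[
	\Sigma \ = \ BB^\top
	\quad\text{and}\quad
	\Psi(B) \ = \ \diag(\phi)
	\quad\text{with} \ \phi \in (0,\infty)^q .
\]
Such a $B$ arises from any factor of $\Sigma$ upon multiplying it by a suitable orthogonal matrix, and every choice is allowed. In the notation of \cite{DNS}, $B$ is $B_kU_k$ and $H(B)$ is $\tilde{H}(\tilde{Q}_k)$.

\paragraph{Algorithm FP.}
Put $\Sigma' := B \diag(\phi) B^\top = \Ex \bigl[ \rho'(X^\top \Sigma^{-1} X) XX^\top \bigr]$.

\paragraph{Algorithm PN.}
With $c > 0$ in Setting~0 and $c = 0$ in Setting~1, compute
\[
	a \ := \ \bigl( H(B) + c \, 1_q^{} 1_q^\top \bigr)^{-1} (\phi - 1_q) .
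\]
The inverse exists by Lemma~\ref{lem:unique}(a). Take the Newton step $\Sigma' := B \exp(\diag(a)) B^\top$ if it passes the test
\begin{equation}
\label{eq:test}
	L(\Sigma) - L(\Sigma') \ \ge \ a^\top (\phi - 1_q)/4 .
\end{equation}
Otherwise take the step of Algorithm~FP.

\subsection{Convergence}

The next lemma is all we need to know about the algorithms.

\begin{Lemma}
\label{lem:step}
Every step of Algorithm~FP or PN satisfies
\begin{equation}
\label{eq:defect}
	L(\Sigma) - L(\Sigma') \ \ge \ \frac{1}{4} \sum_{j=1}^q \bigl( \sqrt{\phi_j} - 1 \bigr)^2 .
\end{equation}
In Setting~0 it also satisfies
\begin{equation}
\label{eq:scale}
	L(\Sigma) - L(\Sigma') \ \ge \ \bigl| \log\det(\Sigma) - \log\det(\Sigma') \bigr| .
\end{equation}
\end{Lemma}

The left hand sides telescope. So \eqref{eq:defect} drives the iterates towards the set of fixed points, while \eqref{eq:scale} prevents them from drifting along it.

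\begin{Theorem}[\cite{DNS}]
\label{thm:convergence}
Assume Setting~0 or Setting~1, and let $\Sigma_0 \in \PD$ be arbitrary. Then the iterates $\Sigma_k$ of Algorithm~FP, and likewise those of Algorithm~PN, converge to a matrix $\Sigma_* \in \PD$ which minimizes $L$.
\end{Theorem}

Note that $Q$ need not be discrete or have any moments, and that the iterates are not normalized in Setting~0.

\begin{Remark}
By \eqref{eq:defect}, every minimizer is a fixed point. Hence Theorem~\ref{thm:convergence} and Lemma~\ref{lem:unique}(b) show that $L$ has exactly one minimizer, up to a scalar factor in Setting~0. This is Theorem~1 of \cite{DNS}, which is an input to the original proof.
\end{Remark}

\begin{Remark}
The gradient method of \cite{DNS}, Algorithm~G, tries $\Sigma' = B \exp(\diag(a)) B^\top$ with a multiple $a$ of $\phi - 1_q$. It accepts this step if $L(\Sigma) - L(\Sigma') \ge \|\phi - 1_q\|^2/4$ and takes a fixed-point step otherwise. An accepted step satisfies \eqref{eq:defect} because $|\phi_j - 1| \ge |\sqrt{\phi_j} - 1|$. In Setting~0 it satisfies \eqref{eq:scale} because $1_q^\top a = 0$, see \eqref{eq:trace} below. Thus Theorem~\ref{thm:convergence} holds, with the same proof, for Algorithm~G and for arbitrary switching between the three methods.
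\end{Remark}

\section{Comparisons with earlier proofs}
\label{sec:comparisons}

\paragraph{The original proof.}
Like the proof in \cite{DNS}, ours is a descent argument. It dispenses with three parts of that proof.

The first is the treatment of scale in Setting~0. For Algorithm~FP, the proof in \cite{DNS} shows that the extreme eigenvalues of $\Sigma_k$ relative to a minimizer are monotone in $k$. For Algorithm~PN it uses that \eqref{eq:test} holds for all large $k$, and verifying this takes a locally uniform second order expansion such as their Corollary~7. Inequality \eqref{eq:scale} replaces both arguments. We never need to know which steps pass the test.

The second is the measurement of progress by two auxiliary functions of $\Sigma$, one of them a quotient involving the Hessian. These must be continuous, independent of the choice of eigenvectors, and nonzero away from the minimizers. The bound \eqref{eq:defect} involves nothing but $\phi$ and gives $\phi \to 1_q$ at once.

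The third is the theory imported from \cite{DPS}: the expansion of $L(B\exp(A)B^\top)$ for general symmetric $A$, and the passage from convexity and slopes along rays to compact level sets and a minimizer. Here Lemma~\ref{lem:bounded} is one application of Fatou's lemma, without convexity, and the only differentiation under an integral sign is that of a scalar function in Lemma~\ref{lem:unique}(b).

\paragraph{Related arguments and sources.}
For Tyler's iteration on a finite sample, Holmes~\cite{Holmes} (Section~2) gives a short proof of convergence up to scale. It works with one weight per observation and the Cauchy-Binet formula, and it does not cover general $Q$, Setting~1 or Algorithm~PN. Monotonicity of the determinant and a diagonal upper bound for a Hessian both appear there. For \eqref{eq:scale} the point is that the loss in log-determinant is also bounded by the decrease of $L$.

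Several ingredients below are known. Bounding $\rho$ by its tangent is the usual majorization argument for Algorithm~FP, see Wiesel~\cite{Wiesel} and \cite{DPS}. Explicit progress bounds for such steps are standard in operator scaling, see Gurvits~\cite{Gurvits} and, for Tyler's estimator, Franks and Moitra~\cite{FM}. Lemma~\ref{lem:unique} is a coordinate form of the strict geodesic convexity found by Auderset et al.~\cite{AMR} and developed in \cite{Wiesel,DPS}. In Lemma~\ref{lem:bounded}, passing to a subsequence of spectral decompositions is in the spirit of \cite{KT,DSW}, and the resulting lower bound is the asymptotic slope along a ray which is used in \cite{DPS,DT}.

\section{Proofs}
\label{sec:proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:bounded}]
Suppose that $t_n := \|\log\Gamma_n\| \to \infty$ along a subsequence. Write
\[
	\Gamma_n^{-1} \ = \ \sum_{j=1}^q \exp(t_n a_{nj}) \, u_{nj}^{} u_{nj}^\top
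\]
with a unit vector $(a_{nj})_j$ and an orthonormal basis $(u_{nj})_j$. Along a further subsequence these converge to a unit vector $a$ and an orthonormal basis $(u_j)_j$. We claim that
\[
	D_n \ := \ \frac{\rho(X^\top \Gamma_n^{-1} X) - \rho(X^\top X)}{t_n}
	\quad\text{and}\quad
	M \ := \ \max \bigl( \{0\} \cup \{ a_j : u_j^\top X \ne 0 \} \bigr)
\]
satisfy $\liminf_n D_n \ge pM$ almost surely. Indeed, $\liminf_n D_n \ge 0$, because $\rho \ge \rho(0)$ in Setting~1 and $X^\top \Gamma_n^{-1} X \ge X^\top X$ in Setting~0. If $a_j > 0$ and $u_j^\top X \ne 0$, then
\[
	X^\top \Gamma_n^{-1} X
	\ \ge \ \exp(t_n a_{nj}) (u_{nj}^\top X)^2
	\ = \ \exp \bigl( t_n (a_j + o(1)) \bigr) .
\]
Now $\rho$ is increasing, and $\rho(s)/\log s \to p$ as $s \to \infty$ by l'H\^opital's rule. So $\liminf_n D_n \ge p a_j$, which proves the claim.

For $r > 0$ let $\V_r := \mathrm{span}\{u_j : a_j \le r\}$. Then $M > r$ if and only if $X \notin \V_r$, and exactly $q - \dim(\V_r)$ of the $a_j$ exceed $r$. Since $L(\Gamma_n)/t_n = \Ex D_n - \sum_j a_{nj}$, and $D_n \ge -p$ by \eqref{eq:integrand}, Fatou's lemma yields
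\begin{align*}
	0 \ &\ge \ p \Ex M - \sum_{j=1}^q a_j \\
	&= \ \int_0^\infty \bigl[ p \, Q(\R^q \setminus \V_r) - (q - \dim(\V_r)) \bigr] \, dr
		+ \sum_{j=1}^q \max(-a_j,0) .
\end{align*}
In Setting~0 the normalization gives $\min_j a_j = 0$, so $\V_r \ne \{0\}$. Hence in both settings the integrand is positive for $0 < r < \max_j a_j$ by \eqref{eq:subspaces}, and it is zero for all other $r > 0$. Thus no $a_j$ is positive and none is negative, contradicting $\|a\| = 1$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:unique}]
(a) For $a \in \R^q$, Lagrange's identity reads
\[
	(a^\top Z)^2 \ = \ S \sum_j a_j^2 Z_j - \sum_{i<j} (a_i - a_j)^2 Z_i Z_j .
\]
Together with $\psi'(s) = \rho'(s) + s\rho''(s) \ge 0$ and $\rho'' \le 0$ it gives
\[
	a^\top H(B) a \ = \ \Ex \Bigl[ \psi'(S) \sum_j a_j^2 Z_j
		+ |\rho''(S)| \sum_{i<j} (a_i - a_j)^2 Z_i Z_j \Bigr] \ \ge \ 0 .
\]
In Setting~1 this is positive for $a \ne 0$, because $\psi' > 0$ and no $Z_j$ vanishes almost surely. In Setting~0 we have $\psi' = 0 > \rho''$, so it is zero for $a \in \R 1_q$. Suppose it were zero for some other $a$, and let $J := \{j : a_j = a_1\}$. Then $Y_iY_j = 0$ almost surely whenever $i \in J$ and $j \notin J$. So almost surely $X = BY$ lies in the span of the columns of $B$ indexed by $J$ or in the span of the remaining columns. But these two subspaces have total probability less than $|J|/q + (q - |J|)/q = 1$.

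(b) By simultaneous diagonalization, two fixed points can be written as $B_0^{}B_0^\top$ and $B_1^{}B_1^\top$, where $B_t = B_0 \exp(t \diag(a)/2)$ for some $a \in \R^q$. With $Z$ and $S$ formed from $B_t$, let
\[
	h(t) \ := \ \sum_j a_j \Psi(B_t)_{jj} \ = \ \Ex \bigl[ \rho'(S) \, a^\top Z \bigr] .
\]
Since $dZ_j/dt = - a_j Z_j$ and $dS/dt = - a^\top Z$, we obtain $h'(t) = - a^\top H(B_t) a$. Here \eqref{eq:bounds} justifies differentiating under the expectation. As $h(0) = h(1) = \sum_j a_j$, Rolle's theorem gives $a^\top H(B_t) a = 0$ for some $t$. By part~(a), $a \in \R 1_q$ in Setting~0 and $a = 0$ in Setting~1.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:step}]
Recall that $\phi_j = \Ex[\rho'(S) Z_j]$. In particular,
\begin{equation}
\label{eq:trace}
	1_q^\top (\phi - 1_q) \ = \ \Ex \psi(S) - q \ = \ 0
	\quad\text{in Setting~0} .
\end{equation}

For a fixed-point step, $X^\top (\Sigma')^{-1} X = \sum_j Z_j/\phi_j$, so concavity of $\rho$ gives
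\begin{align*}
	L(\Sigma) - L(\Sigma') \
	&\ge \ \Ex \Bigl[ \rho'(S) \sum_j (Z_j - Z_j/\phi_j) \Bigr] - \sum_j \log\phi_j \\
	&= \ \sum_j (\phi_j - 1 - \log\phi_j) .
\end{align*}
The last sum is at least $\sum_j (\sqrt{\phi_j} - 1)^2$, because $\log\phi_j \le 2(\sqrt{\phi_j} - 1)$. In Setting~0 the same nonnegative sum equals $- \sum_j \log\phi_j = \log\det(\Sigma) - \log\det(\Sigma')$ by \eqref{eq:trace}. This proves \eqref{eq:defect} and \eqref{eq:scale}.

For a Newton step write $H = H(B)$. In Setting~0, multiplying the equation $(H + c\,1_q^{}1_q^\top) a = \phi - 1_q$ by $1_q^\top$ gives $1_q^\top a = 0$, by \eqref{eq:trace} and $H 1_q = 0$. So the determinant is unchanged, and \eqref{eq:scale} will follow from \eqref{eq:defect}. In both settings we now have $Ha = \phi - 1_q$. Moreover, $b^\top H b \le \sum_j \phi_j b_j^2$ for all $b \in \R^q$, since $\rho'' \le 0$. The choice $b_j := (\phi_j - 1)/\phi_j$ yields
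\[
	0 \ \le \ (a - b)^\top H (a - b)
	\ \le \ a^\top (\phi - 1_q) - \sum_j (\phi_j - 1)^2/\phi_j .
\]
As $(\phi_j - 1)^2/\phi_j \ge (\sqrt{\phi_j} - 1)^2$, the test \eqref{eq:test} implies \eqref{eq:defect}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:convergence}]
Let $\Gamma_k := \Sigma_k/\gamma_k$, where $\gamma_k := \lambda_{\max}(\Sigma_k)$ in Setting~0 and $\gamma_k := 1$ in Setting~1. By \eqref{eq:defect}, $L(\Gamma_k) = L(\Sigma_k)$ is non-increasing. So $\log\Gamma_k$ is bounded by Lemma~\ref{lem:bounded}. Hence $L(\Sigma_k)$ is bounded too, and
\[
	\sum_{k=0}^\infty \bigl( L(\Sigma_k) - L(\Sigma_{k+1}) \bigr) \ < \ \infty .
\]
Now \eqref{eq:defect} shows that $\Psi(\Sigma_k^{1/2}) \to I_q$. In Setting~0, \eqref{eq:scale} shows that $\log\det(\Sigma_k)$ has a finite limit, so $q \log\gamma_k = \log\det(\Sigma_k) - \tr(\log\Gamma_k)$ is bounded.

In both settings, therefore, $(\Sigma_k)_k$ stays in a compact subset of $\PD$. Its cluster points are fixed points, by continuity of $\Psi$, and in Setting~0 they all have the same determinant. By Lemma~\ref{lem:unique}(b) there is only one cluster point. Thus $\Sigma_k$ converges to a fixed point $\Sigma_*$.

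Finally, start Algorithm~FP at an arbitrary $\Gamma \in \PD$. By what we have just shown, it converges to a fixed point $\Gamma_*$ with $L(\Gamma_*) \le L(\Gamma)$. Lemma~\ref{lem:unique}(b) gives $L(\Sigma_*) = L(\Gamma_*)$, so $\Sigma_*$ minimizes $L$.
\end{proof}

\end{document}
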